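# Hybrid Sign Method for a Class of Complementarity Problems: Polylogarithmic Cost and the Rate of Bisection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study box constrained complementarity problems in $n$ variables when an evaluation reveals only the signs of the components of the function. The signs are assumed to be those of a uniform P-function with bounded and Lipschitzian Jacobian. Bounds in the maximum norm are supposed known for its condition number $\kappa$, its curvature $\Lambda$ and the initial error $R$. We present a randomized method which, with any fixed probability of success below one, reaches accuracy $\varepsilon$ after a number of evaluations polynomial in $\kappa$, $\Lambda R$, $\log n$ and $\log(R/\varepsilon)$. Neither sparsity nor monotonicity is required. For fixed $n$, $\kappa$ and $\Lambda R$, a switch to a local method reduces the cost to $(1+o(1))\log_2(R/\varepsilon)$, which is optimal. If $n\ge2$ and the smooth function is observed up to an arbitrary positive scalar factor, R-quadratic convergence is obtained.

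**Keywords:** Complementarity problems, sign information, bisection, hybrid methods, evaluation complexity.

## 1 Introduction

We are concerned with the nonsmooth system

$$H(x)\equiv x-\Pi_X(x-F(x))=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ and $\Pi_X$ is the projection onto a nonempty closed box $X$, possibly unbounded. It is equivalent to the variational inequality $\mathrm{VI}(X,F)$:

$$x\in X,\qquad F_i(x)(y_i-x_i)\ge0\quad\text{for all } y\in X,\ i=1,\dots,n. \tag{2}$$

The choice $X=\mathbb R^n_+$ gives the nonlinear complementarity problem (NCP), and $X=\mathbb R^n$ gives a system of equations.

For smooth $F$, such problems are usually solved by generalized Newton methods (Refs. 1-2), in which finite differences may replace $F'$ (Ref. 3). Pieraccini (Ref. 4) combined this approach with a direct search that reuses the same function values. Each iteration costs at least $n$ evaluations and must decrease a smooth merit function. That paper closes with three goals: to relax the monotone decrease, to treat large problems, and to dispense with the smooth merit function.

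Its first example suggests a way to approach all three. In that problem, due to Watson (Ref. 5), $F$ is an affine map multiplied by an exponential. The factor causes overflow and spoils the discretization steps, although it has no effect on the solution. Indeed, (2) depends only on the signs of the $F_i$. We therefore ask how many evaluations are needed if only these signs are used.

In one variable, bisection is the answer. Its known generalizations (Refs. 6-7) rely on degree computations or on polyhedra with $2^n$ vertices, while the method of Ref. 8 bisects one component at a time. Even with exact values, few techniques avoid a cost proportional to $n$. The derivative-free descent methods of Refs. 9-10 require monotonicity, and compressed differences (Ref. 11) require sparsity. An orthogonal linear system can require $n/2$ products, also for randomized methods, when the transpose is unavailable (Ref. 12). Ref. 13 obtains positive results under a condition on the arguments of the eigenvalues.

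Here an *evaluation* at any point $x\in\mathbb R^n$ returns the vector $\sigma(x)$, with $\sigma_i(x)=1$ if $F_i(x)\ge0$ and $\sigma_i(x)=-1$ otherwise. Signs and arithmetic are exact. The symbol $\|\cdot\|$ denotes the maximum norm and the induced matrix norm.

**Definition 1.1** *A map $f$, or a matrix regarded as a linear map, has modulus $\mu>0$ if*

$$\max_i\,(x_i-y_i)(f_i(x)-f_i(y))\ge\mu\|x-y\|^2\quad\text{for all }x,y.$$

The maps having a modulus are the uniform P-functions. The following assumption is in force throughout.

**Assumption A.** *There is a $C^1$-function $G$ with $\operatorname{sgn}G_i=\operatorname{sgn}F_i$ on $\mathbb R^n$ for all $i$, such that $G$ has modulus $1/\kappa$ and*

$$\|G'(x)\|\le1,\qquad\|G'(x)-G'(y)\|\le\Lambda\|x-y\|\quad\text{for all }x,y.$$

*We know $\kappa\ge2$, $\Lambda\ge0$, a point $x_0\in X$ and a positive bound $R\ge\|x_0-x^*\|$, where $x^*$ is the solution of (1).*

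The bound on $\|G'\|$ is a normalization. The function $G$ is unknown, and $F$ itself may be discontinuous. Under Assumption A we prove the following.

1. A randomized method reaches accuracy $\varepsilon$ with a number of evaluations polynomial in $\kappa$, $\Lambda R$, $\log n$ and $\log(R/\varepsilon)$ (Theorem 2.2). It uses no merit function for $F$.
2. With the other parameters fixed, the worst-case number of evaluations needed is $(1+o(1))\log_2(R/\varepsilon)$ in every dimension, degenerate solutions included (Theorem 2.3).
3. If $n\ge2$, $F$ is a positive scalar function times $G$, and values of $F$ are available, then R-quadratic convergence is attainable, however irregular the factor is (Theorem 2.4).

We know of no published method with any of these guarantees. The idea behind the first is that the variables can be divided into a few weakly coupled classes, within which all the equations can be bisected at once. This turns signs into accurate products with one fixed approximate Jacobian, and a polylogarithmic number of products suffices for a Newton step. The exponents are large, so the result concerns complexity and is not a practical recommendation.

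Section 2 contains the method and the proofs, Section 3 gives examples, and Section 4 discusses what remains open.

We write $|\cdot|_2$ for the Euclidean norm, $B(x,r)$ for the closed ball of $\|\cdot\|$, $e_j$ for the coordinate vectors and $\mathbf 1_S$ for the indicator vector of $S$. We put $\ell=\ln(100n\kappa)$. Constants in $O(\cdot)$ are absolute unless otherwise stated.

Some facts follow directly from Definition 1.1. A modulus passes to the Jacobians. It is preserved if the components are multiplied by constants not less than 1, or if some variables are fixed and the corresponding components are dropped. A matrix with modulus $\mu$ has diagonal entries at least $\mu$ and an inverse of norm at most $1/\mu$. A perturbation of norm $\gamma<\mu$ leaves it with modulus $\mu-\gamma$.

**Proposition 1.1** (Ref. 2, Section 3.5) *If $f$ is continuous and has a modulus, then $\mathrm{VI}(Y,f)$ has exactly one solution for each nonempty closed box $Y$.*

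The next estimates are variants of those in Refs. 14-15.

**Proposition 1.2** *Let $f$ have modulus $\mu$.*

*(a) If $x$ solves $\mathrm{VI}(Y,f)$ and $y$ solves $\mathrm{VI}(Y,g)$, then $\|x-y\|\le\|f(y)-g(y)\|/\mu$.*

*(b) Let $f$ have Lipschitz constant $L\ge1$. Let $\Psi$ act componentwise by nondecreasing functions with Lipschitz constant 1, and put $E(x)=x-\Psi(x-f(x))$. Then $\|x-y\|\le(L/\mu)\|E(x)-E(y)\|$ for all $x,y$.*

*Proof.* Put $v=y-x$ and $w=f(y)-f(x)$. We may assume $v\ne0$. Choose $i$ with $v_iw_i\ge\mu\|v\|^2$.

In case (a), (2) gives $v_i(g_i(y)-f_i(x))\le0$. Hence $v_iw_i\le v_i(f_i(y)-g_i(y))$, and the bound follows.

In case (b), $E_i(y)-E_i(x)$ is a convex combination of $v_i$ and $w_i$. These have the same sign, and both have absolute value at least $\mu\|v\|/L$. $\square$

**Proposition 1.3** (Ref. 16) *Let $\Gamma$ have $N$ columns and independent entries uniform on $\{\pm N^{-1/2}\}$. For each row vector $a$, the inequalities $|a|_2/2\le|a\Gamma|_2\le2|a|_2$ fail with probability at most $2e^{-N/16}$.*

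We also use Hoeffding's inequality. In particular, if each of $m$ independent trials succeeds with probability at least $3/4$, a strict majority succeeds except with probability $e^{-m/8}$.

## 2 Hybrid Method

As in Ref. 4, we combine a fast local method (the b-method) with an auxiliary one (the a-method). Both work on a rescaled problem.

Let $Y\subset X$ be a box, and suppose that the solution $\bar x$ of $\mathrm{VI}(Y,G)$ is known to lie in $B(x,\rho)$. With $D$ the diagonal part of $G'(x)$, define

$$f(z)=D^{-1}G(x+\rho z)/\rho,\qquad Z=\{z\in B(0,1):x+\rho z\in Y\},\qquad\lambda=\kappa\Lambda\rho. \tag{3}$$

Then $\bar z=(\bar x-x)/\rho$ solves $\mathrm{VI}(Z,f)$. The diagonal entries of $D$ lie in $[1/\kappa,1]$, so

$$f\text{ has modulus }1/\kappa,\qquad\|f'\|\le\kappa,\qquad f'\text{ has Lipschitz constant }\lambda. \tag{4}$$

The matrix $A=f'(0)$ has unit diagonal. Although $D$ is unknown, the signs of $f(z)$ are available; we denote them by $\sigma(z)$.

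A *splitting* is an index set $I$ such that $|f_i(0)|\le3\kappa$ for $i\in I$ and $|f_i(0)|>\kappa$ for $i\notin I$. If $i\notin I$, then $f_i$ does not vanish on $B(0,1)$, so $\bar z_i$ is the endpoint of the $i$-th side of $Z$ indicated by $\sigma_i(0)$.

Fixing these variables at their values in $\bar z$ gives the *reduced problem*, for which we keep the notation $f,Z,\bar z$. It satisfies (4), and $\|f\|\le4\kappa$ on $B(0,1)$. Whenever no variables remain, the solution is known.

A partition of $I$ is an *$\eta$-partition* if, for each of its classes $S$,

$$\|f'_{SS}(z)-\mathrm{Id}\|\le\eta\quad\text{for all }z\in B(0,9\kappa). \tag{5}$$

The first lemma finds such a partition. As in Ref. 11 it colors a graph, but the graph must be discovered and the Jacobian may be dense.

**Lemma 2.1** *Let $\eta=1/(48\kappa^2)$, $\omega=\eta/(10\ell)$ and $\lambda\le\omega/(40\kappa^2)$. With probability at least $7/8$, $O(\kappa^{13}\ell^6)$ evaluations yield a splitting and an $\eta$-partition with $O(\kappa^6\ell^2)$ classes.*

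*Proof.* We first obtain coarse values of the unreduced $f$. Fix $z\in B(0,1)$ and $|t|\le4\kappa$. Assign to each index, independently and uniformly, one of $c=\lceil32\kappa^2/\omega\rceil$ colors. For each color class $S$, evaluate $\sigma(z-t\mathbf 1_S)$.

If $S$ is the class of $i$, Markov's inequality shows that $\sum_{j\in S,\,j\ne i}|A_{ij}|\le4\kappa/c$ with probability at least $3/4$. In that case

$$|f_i(z-t\mathbf 1_S)-(f_i(z)-t)|\le16\kappa^2/c+20\kappa^2\lambda\le\omega.$$

Repeat $m$ times and take a majority vote for each $i$. If $|f_i(z)-t|>\omega$, the vote gives the sign of $f_i(z)-t$, except with probability $e^{-m/8}$.

Let $t$ run over a uniform grid of $[-4\kappa,4\kappa]$ with $O(\kappa/\omega)$ points, spacing at most $\omega$ and both endpoints included. Let $\hat f_i(z)$ be the largest $t$ with a positive vote, or $-4\kappa$ if there is none. If no vote fails, $\hat f_i(z)$ is within $2\omega$ of the projection of $f_i(z)$ onto $[-4\kappa,4\kappa]$.

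We compute $\hat f$ at $0$ and at $k=O(\kappa^2\ell/\omega^2)$ independent uniform points $\xi^r\in\{\pm1\}^n$. A choice $m=O(\ell)$ makes the probability of any failing vote at most $1/20$. The number of evaluations is $O(k\cdot(\kappa/\omega)\cdot c\cdot m)=O(\kappa^{13}\ell^6)$. If no vote fails, $I=\{i:|\hat f_i(0)|\le2\kappa\}$ is a splitting.

For $i,j\in I$, put

$$\hat A_{ij}=\frac1k\sum_{r=1}^k\xi^r_j\hat f_i(\xi^r).$$

The value $\hat f_i(\xi^r)$ is within $3\omega$ of $f_i(0)+(A\xi^r)_i$. The variable $\xi^r_j(f_i(0)+(A\xi^r)_i)$ has mean $A_{ij}$ and absolute value at most $4\kappa$. By Hoeffding's inequality, for a suitable $k$ all its sample means are within $\omega$ of the $A_{ij}$, except with probability $1/20$. Then $|\hat A_{ij}-A_{ij}|\le4\omega$.

Draw an arc from $i$ to $j\ne i$ if $|\hat A_{ij}|>5\omega$. An arc implies $|A_{ij}|>\omega$, so all outdegrees are at most $\kappa/\omega$. Every subgraph therefore has a vertex of degree at most $2\kappa/\omega$, and the greedy algorithm gives a proper coloring with at most $2\kappa/\omega+1$ colors. Distinct indices of the same color satisfy $|A_{ij}|\le9\omega$.

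Refine this coloring by a uniformly random one with $\lceil\kappa/\omega\rceil$ colors. Let $T_i$ be the sum of $|A_{ij}|$ over the other indices in the final class of $i$. Given the new color of $i$, it is a sum of independent variables in $[0,9\omega]$, with mean at most $\omega$. Hence

$$\mathbb E\,e^{T_i/(9\omega)}\le e^{(e-1)/9}<2.$$

Thus $T_i\le9\ell\omega$ for all $i$, except with probability $2ne^{-\ell}\le1/100$. Since $\|f'-A\|\le9\kappa\lambda\le\omega$ on $B(0,9\kappa)$, (5) follows. There are $O(\kappa^2/\omega^2)$ classes, and the three failure probabilities add up to less than $1/8$. $\square$

The next lemma converts signs into products of any desired accuracy. Its bisection shrinks the steps slowly enough to correct earlier errors, a principle familiar from redundant encoders (Ref. 17).

**Lemma 2.2** *Let an $\eta$-partition with $c$ classes be given for the reduced problem, where $10\kappa\lambda\le\eta\le1/(48\kappa^2)$. There is a matrix $M$ with*

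$$\|M-f'(z)\|\le3\kappa\eta\quad\text{on }B(0,9\kappa)$$

*such that, for any $v$ and $\nu\in(0,1]$, $O(c\log(\kappa/\nu))$ evaluations give $Mv$ with error at most $\nu\|v\|$. Moreover, $O(c\log(1/\eta))$ evaluations give a vector $q$ with $\|q-f(0)\|\le9\kappa\eta$.*

*Proof.* Fix a class $S$ and $z\in B(0,1)$. Let $h_k=2\kappa(3/4)^k$, and define vectors supported on $S$ by

$$w^0=0,\qquad w^{k+1}_i=w^k_i-h_k\,\sigma_i(z+w^k),\quad i\in S.$$

They converge to a vector $w(z)$, with $\|w^k-w(z)\|\le8\kappa(3/4)^k$. All the points $z+w^k$ lie in $B(0,9\kappa)$.

We claim that $|f_i(z+w^k)|\le2h_k$ for $i\in S$. This holds for $k=0$. By (5), step $k$ changes $f_i$ in the direction $-\sigma_i$ by an amount between $h_k/2$ and $3h_k/2$. The new absolute value is thus at most $3h_k/2=2h_{k+1}$, which proves the claim. Consequently $f_S(z+w(z))=0$.

Put $y=w(0)$, and define the rows of $M$ indexed by $S$ as

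$$M_S=f'_{SS}(y)^{-1}f'_S(y).$$

Since $\|f'_{SS}(y)^{-1}-\mathrm{Id}\|\le2\eta$, on $B(0,9\kappa)$ we have

$$\|M_S-f'_S(z)\|\le2\kappa\eta+18\kappa\lambda\le3\kappa\eta.$$

By (5) and $f_S(y)=0$, also $\|f_S(0)+y_S\|\le8\kappa\eta$. We take for $q_S$ an approximation of $-y_S$ within $\kappa\eta$.

Now let $\|v\|=1$, $h=\nu/3$ and $u=w(hv)-y$. The map $f_S$ vanishes at $y$ and at $y+hv+u$. Integrating $f'_S$ between these points and using (5), we find $\|u\|\le2\kappa h$. Taylor's formula then gives

$$\|f'_S(y)(hv+u)\|\le\tfrac\lambda2(3\kappa h)^2.$$

Multiplication by $f'_{SS}(y)^{-1}$ yields

$$\|h\,M_Sv+u_S\|\le9\kappa^2\lambda h^2\le h^2.$$

If $w(hv)$ and $y$ are computed within $h^2$, the computed value of $-u_S/h$ is within $3h=\nu$ of $M_Sv$. This takes $O(\log(\kappa/\nu))$ evaluations for each class. $\square$

Forming $M$ would require $n$ products, so we solve the Newton systems without forming it. The tool for this uses three known ideas:

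- products of sparse approximate inverses (Ref. 18);
- regression on relaxed random vectors, as in bootstrap multigrid (Refs. 19-20);
- Maurey's sparsification (Ref. 21), in the greedy form of Ref. 22.

**Lemma 2.3** *Let $W$ have order at most $n$, with $\|W\|\le1$ and $\|W^{-1}\|\le\chi$. Put*

$$L=\lceil\log_2(8\chi\sqrt n)\rceil,\qquad\nu=(8\chi)^{-L}/(8000\chi^2).$$

*Suppose that $Wv$ can be computed with error at most $\nu\|v\|$ for every $v$. Given $b$ and $\delta\in(0,1/2]$, $O(L^2(\chi^2\log(2n)+\log(L/\delta)))$ products yield, with probability at least $1-\delta$, a vector $d$ with $\|Wd-b\|\le\|b\|/4$.*

*Proof.* Let

$$s=\lceil5000\chi^2\rceil,\qquad N=\lceil16((s+1)\ln(2n)+\ln(2L/\delta))\rceil,\qquad\zeta=2^{-L}/(4000\chi^2).$$

Let $\mathcal B$ be the set of averages of $s$ row vectors of the form $\pm\chi e_i^T$. It has at most $(2n)^s$ elements. We construct matrices $B_1,\dots,B_L$ with rows in $\mathcal B$ and use the recursion

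$$u_{k+1}=u_k+B_{k+1}(b-Wu_k). \tag{6}$$

Its error matrices are $P_0=\mathrm{Id}$ and $P_{k+1}=(\mathrm{Id}-B_{k+1}W)P_k$.

Suppose $\|u_0\|,\|b\|\le a$. We have $\|B_k\|\le\chi$ and $\|\mathrm{Id}-B_kW\|\le2\chi$. By induction, the computed $u_k$ has norm at most $(4\chi)^ka$ and error at most $\nu(4\chi)^ka$. Hence the computed $u_k$ and $Wu_k$ have error at most $\zeta a$ for $k\le L$.

Assume that the rows of $P_k$ have Euclidean norm at most $r=2^{-k}$, as they do for $k=0$. The same then holds for the rows of $WP_k$. Draw a new matrix $\Gamma$ as in Proposition 1.3. Except with probability $\delta/L$, the inequalities of that proposition hold for all these rows and for all the vectors

$$(e_j^T-\beta W)P_k,\qquad\beta\in\mathcal B. \tag{7}$$

Put $U=P_k\Gamma$ and $V=WU$. Applying (6) with $b=0$ to the columns of $\Gamma$ gives approximations $\tilde U,\tilde V$ at the cost of $(k+1)N$ products. Their rows have Euclidean error at most $\zeta$, and so Euclidean norm at most $3r$.

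Fix a row $j$, and call the vectors $\pm\chi\tilde V_i$ atoms. The vector $U'=\sum_i(W^{-1})_{ji}\tilde V_i$ lies in their convex hull, and $|U'-\tilde U_j|_2\le2\chi\zeta$. Starting from $T_0=0$, choose atoms $a_1,\dots,a_s$ in succession, each time minimizing the Euclidean norm of

$$T_t=T_{t-1}+a_t-\tilde U_j.$$

Every atom is within $6\chi r$ of $\tilde U_j$, so $|T_{t-1}|_2\le6s\chi r$. Some atom $a$ satisfies $\langle T_{t-1},a-U'\rangle\le0$. Therefore

$$|T_t|_2^2\le|T_{t-1}|_2^2+24s\chi^2r\zeta+36\chi^2r^2,$$

and

$$|T_s/s|_2^2\le24\chi^2r\zeta+36\chi^2r^2/s\le r^2/64.$$

The average of the chosen atoms is $\beta\tilde V$ with $\beta\in\mathcal B$. Thus $|U_j-\beta V|_2\le r/8+2\chi\zeta\le r/4$. But $U_j-\beta V$ is the vector (7) multiplied by $\Gamma$, so (7) has Euclidean norm at most $r/2$. We take $\beta$ as row $j$ of $B_{k+1}$, which completes the induction.

Finally, $\|P_L\|\le\sqrt n\,2^{-L}\le1/(8\chi)$. Run (6) with the given $b$ and $u_0=0$. The exact residual is $WP_LW^{-1}b$, so the computed $u_L$ has residual norm at most $(1/8+\zeta)\|b\|\le\|b\|/4$. $\square$

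Together with a smoothing Newton method (Ref. 23), these lemmas halve the error.

**Lemma 2.4** *Let $\|x-\bar x\|\le\rho$ and $\Lambda\rho\le1/(20000\kappa^5\ell)$. Then $O(\kappa^{20}\ell^8)$ evaluations yield, with probability at least $3/4$, a point within $\rho/2$ of $\bar x$.*

*Proof.* Lemmas 2.1 and 2.2 apply with $\eta=1/(48\kappa^2)$. Suppose that the procedure of Lemma 2.1 succeeds, and put $g(z)=q+Mz$.

The matrix $M$ has modulus $1/(2\kappa)$ and norm at most $2\kappa$. Moreover, $\|f-g\|\le12\kappa\eta$ on $Z$. By Proposition 1.2(a), the solution $\hat z$ of $\mathrm{VI}(Z,g)$ is within $1/4$ of $\bar z$. It remains to find $\hat z$ within $1/4$.

Set

$$\beta=4\kappa^2,\qquad\tau=1/(12\beta),\qquad t=\tau/(60\kappa^2\beta^2).$$

Let $\Psi$ be obtained by averaging each component of $\Pi_Z$ over shifts in $[-\tau,\tau]$. It takes values in $Z$ and satisfies $\|\Psi-\Pi_Z\|\le\tau$. Its Jacobian is diagonal, with entries in $[0,1]$ and Lipschitz constant $1/\tau$.

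Put $E(z)=z-\Psi(z-g(z))$. By Proposition 1.2(b) and direct calculation,

$$\|E(0)\|\le1,\qquad\|E'\|\le2\kappa,\qquad\|(E')^{-1}\|\le\beta,$$

and $E'$ has Lipschitz constant $9\kappa^2/\tau$. These bounds hold for any constant term $q$.

Start from $z=0$, and suppose that the current point satisfies $\|E(z)\|\le1$. Then $\|z\|\le2\beta$ by Proposition 1.2(b). Use Lemma 2.2 to compute $g(z)$ within $t\tau/4$. The computed value is exact for a perturbed $q$. The corresponding map $\tilde E$ differs from $E$ by at most $t\tau/4$ everywhere.

We know $\tilde E(z)$, and $W=\tilde E'(z)$ equals $\mathrm{Id}-\Theta+\Theta M$ with a known diagonal $\Theta$. Apply Lemma 2.3 to $W/(2\kappa)$, with $\chi=8\kappa^3$, to find $d$ such that

$$\|Wd+\tilde E(z)\|\le\|\tilde E(z)\|/4.$$

Then $\|d\|\le\frac54\beta\|\tilde E(z)\|$. Since $\|\tilde E(z)\|\le2$, Taylor's formula gives

$$\|\tilde E(z+td)\|\le\Big(1-\frac{3t}4+\frac{15\kappa^2\beta^2t^2}\tau\Big)\|\tilde E(z)\|=\Big(1-\frac t2\Big)\|\tilde E(z)\|.$$

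Consequently,

$$\|E(z+td)\|-\tau\le(1-t/2)(\|E(z)\|-\tau).$$

We move to $z+td$, which preserves the bound $\|E\|\le1$. After $J=\lceil(2/t)\ln(1/\tau)\rceil=O(\kappa^8\ell)$ steps, $\|E(z)\|\le2\tau$. Proposition 1.2(b), applied with $\Pi_Z$, gives $\|z-\hat z\|\le3\beta\tau=1/4$.

Allow each linear solve a failure probability $1/(8J)$. It then needs $O(\kappa^6\ell^3)$ products with $\log(1/\nu)=O(\ell^2)$. Each product costs $O(\kappa^6\ell^4)$ evaluations, so the total is $O(\kappa^{20}\ell^8)$. The overall failure probability is at most $1/8+1/8$. $\square$

A run that would exceed this budget, or meets an undefined operation, is stopped and returns $x$.

An *iteration of the a-method* makes an odd number $m$ of independent runs and replaces $x$ by the componentwise median of their outputs. Under the hypotheses of Lemma 2.4, the median is within $\rho/2$ of $\bar x$, except with probability $e^{-m/8}$.

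The b-method pays once for an explicit approximate Jacobian. After that, each evaluation bisects all the undecided components together.

**Theorem 2.1** *Let Assumption A hold and let $p\ge1$ be an integer. Suppose that $x$ and $\rho$ are given, with $\|x-x^*\|\le\rho$ and $\Lambda\rho\le1/(4000\kappa^6p)$. A deterministic method finds a point within $2^{-p}\rho$ of $x^*$ using at most $p+O(n^2\log(n\kappa p))$ evaluations.*

*Proof.* Use (3) with $Y=X$. Since $f_i(\pm2\kappa e_i)$ differs from $f_i(0)\pm2\kappa$ by at most $2\kappa^2\lambda<\kappa$, the set

$$I=\{i:\sigma_i(2\kappa e_i)\ne\sigma_i(-2\kappa e_i)\} \tag{8}$$

is a splitting. For $\eta=1/(400\kappa^4p)$ we have $10\kappa\lambda\le\eta$, and the singletons form an $\eta$-partition.

Apply Lemma 2.2 to the coordinate vectors, with $\nu=\eta/n$. At the cost of $O(n^2\log(n\kappa p))$ evaluations, we obtain an explicit matrix, again called $M$, with

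$$\|M-f'(z)\|\le\gamma:=1/(100\kappa^3p)\quad\text{on }B(0,2).$$

It has modulus $1/(2\kappa)$ and norm at most $2\kappa$. Put $C_0=40\kappa^3$, so that $2\gamma C_0\le1/p$.

We maintain a point $y$, a vector $q$ and a radius $r\le1/C_0$ such that

$$\|y-\bar z\|\le C_0r,\qquad\|f(y)-q\|\le r. \tag{9}$$

Initially (9) holds with $y=0$, $r=1/C_0$ and the vector $q$ of Lemma 2.2.

Let $g(z)=q+M(z-y)$, and let $\hat z$ solve $\mathrm{VI}(Z,g)$. Computing $\hat z$ requires no evaluations. By (9), $\|g(\bar z)-f(\bar z)\|\le2r$. Proposition 1.2(a) gives

$$\|\hat z-\bar z\|\le4\kappa r,\qquad\|g(\hat z)-f(\bar z)\|\le(8\kappa^2+2)r\le9\kappa^2r. \tag{10}$$

Let $J=\{i:|g_i(\hat z)|>9\kappa^2r\}$, and let $S$ be its complement. For $i\in J$, the numbers $g_i(\hat z)$ and $f_i(\bar z)$ are nonzero and have the same sign. Hence $\hat z_J=\bar z_J$.

Define $y^+$ by $y^+_J=\hat z_J$ and $g_S(y^+)=0$. Since $\|M_{SS}^{-1}\|\le2\kappa$,

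$$\|y^+-\bar z\|\le(18\kappa^3+4\kappa)r\le C_0r/2.$$

Thus $\|y^+-y\|\le2C_0r$, and

$$\|f_S(y^+)\|=\|f_S(y^+)-g_S(y^+)\|\le(1+1/p)r.$$

Evaluate $\sigma(y^+)$ and put

$$r^+=(1+1/p)r/2,\qquad q^+=r^+\sigma_S(y^+).$$

Fix the variables in $J$ and drop them from the problem and from $M$. Since $r/2\le r^+\le r$, (9) holds for $y^+_S,q^+,r^+$.

After $p$ steps, $r\le e\,2^{-p}/C_0$. By (10), the solution of the last model is within $2^{-p}$ of $\bar z$. $\square$

To reach the solution from a distant point, we enlarge the box gradually. Put $X(t)=X\cap B(x_0,t)$. The solution of $\mathrm{VI}(X(t),F)$ again depends only on the signs. With the convention $1/0=\infty$, the complete method is as follows.

**Step 0.** Given $0<\varepsilon\le R/2$ and $0<\delta\le1/2$, set $x=x_0$, $t=0$, $p=\lceil\log_2(R/\varepsilon)\rceil$ and $\rho=\min\{R,1/(20000\kappa^5\ell\Lambda)\}$.

**Step 1.** Set $t=\min\{R,t+\rho/(2\kappa)\}$ and make an iteration of the a-method with $Y=X(t)$. If $t<R$, repeat Step 1.

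**Step 2.** Set $\rho=\rho/2$. If $\rho\le\varepsilon$, return $x$.

**Step 3.** If switching is enabled and $\Lambda\rho\le1/(4000\kappa^6p)$, return the output of the b-method.

**Step 4.** Make an iteration of the a-method with $Y=X$, and go to Step 2.

The number $K_a$ of iterations of the a-method is determined by the input. Each uses the least odd $m\ge8\ln(K_a/\delta)$.

**Theorem 2.2** *Under Assumption A, the method returns a point within $\varepsilon$ of $x^*$ with probability at least $1-\delta$. If switching is disabled, it uses*

$$O\big(\kappa^{20}\ell^8K\log(K/\delta)\big) \tag{11}$$

*sign evaluations, where $\ell=\ln(100n\kappa)$ and $K=\kappa+\kappa^6\ell\Lambda R+\log_2(R/\varepsilon)$.*

*Proof.* Let $x(t)$ solve $\mathrm{VI}(X(t),G)$. Then $x(0)=x_0$, and $x(R)=x^*$ because $x^*\in X(R)$. The projections onto $X(t)$ and $X(t')$ differ everywhere by at most $|t-t'|$. Proposition 1.2(b) therefore gives

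$$\|x(t)-x(t')\|\le\kappa|t-t'|.$$

Suppose $\|x-x(t)\|\le\rho/2$ on entering Step 1. After $t$ is increased, $\|x-x(t)\|\le\rho$, so Lemma 2.4 applies and the a-method restores the bound $\rho/2$.

Thus $\|x-x^*\|\le\rho$ after the first execution of Step 2, and Step 4 followed by Step 2 preserves this. If the switch occurs, Theorem 2.1 gives an error at most $2^{-p}\rho\le\varepsilon$. The probability that some iteration fails is at most $K_ae^{-m/8}\le\delta$.

With the initial $\rho$, Step 1 is executed $\lceil2\kappa R/\rho\rceil=O(\kappa+\kappa^6\ell\Lambda R)$ times. Step 4 is executed at most $p$ times. Lemma 2.4 now gives (11). $\square$

**Remark 2.1** Without switching, no matrix is factorized. Each run of Lemma 2.4 takes $n^2(\kappa\ell)^{O(1)}$ arithmetic operations. The factor $n^2$ comes from the estimates $\hat A_{ij}$ and the choice of the atoms.

The next theorem determines the best possible asymptotic cost.

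**Theorem 2.3** *Let Assumption A hold, with $\varepsilon$, $\delta$ and $p$ as in Step 0.*

*(a) With switching enabled, the method uses at most*

$$p+O\big(n^2\log(n\kappa p)+\kappa^{20}\ell^8K'\log(K'/\delta)\big) \tag{12}$$

*evaluations, where $K'=\kappa+\kappa^6\ell\Lambda R+\log_2p$. For fixed $n$, $\kappa$, $\Lambda R$ and $\delta$, this is $p+O(\log^2p)$ as $p\to\infty$.*

*(b) Fix $n$, $\kappa$, $\Lambda$ and $R$. Suppose that a possibly randomized method uses at most $N$ sign evaluations and attains error at most $\varepsilon$, with probability at least $1/2$, on every NCP satisfying Assumption A. Then $N\ge\log_2(R/\varepsilon)-2$.*

*Proof.* Initially $\Lambda\rho\le1/(20000\kappa^5\ell)$. Hence the test of Step 3 is passed after $O(\log(\kappa p))$ halvings, and $K_a=O(K')$. Lemma 2.4 and Theorem 2.1 give (a).

For (b), take $x_0=0$ and $F(x)=G(x)=x-ce_1$, with $c$ uniform on $[0,R]$. The solution is $ce_1$, and only the first sign depends on $c$. Once the random choices of the method are fixed, it has at most $2^N$ possible outputs. Each is acceptable only for $c$ in an interval of length $2\varepsilon$. Therefore $1/2\le2^{N+1}\varepsilon/R$. $\square$

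**Remark 2.2** Bounds (11) and (12) are known in advance, so the smaller can always be selected. Neither requires strict complementarity.

Theorem 2.3 rules out a superlinear guarantee from signs alone. The situation changes if all the components are distorted by the same factor, because three ratios then determine a magnitude up to a curvature error.

**Theorem 2.4** *Let Assumption A hold, let $n\ge2$, and let $F=\phi G$ with an arbitrary unknown function $\phi:\mathbb R^n\to(0,\infty)$. There is a constant $C=C(n,\kappa)$ with the following property. Given $x$ and $\rho$ with $\|x-x^*\|\le\rho$ and $C\Lambda\rho\le1/2$, a deterministic procedure using $O(n^2+n\log\kappa)$ values of $F$ finds $x^+$ with*

$$\|x^+-x^*\|\le C\Lambda\rho^2.$$

*Its repetition therefore converges R-quadratically.*

*Proof.* In this proof the constants in $O(\lambda)$ depend only on $n$ and $\kappa$. Taking $C$ large makes $\lambda$ as small as needed.

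Use (3) with $Y=X$ and compute the splitting (8), but do not yet fix any variables. Take $i\in I$ and any $j\ne i$. We first find a point where $f_i$ is small and $f_j$ is large.

For $|t|\le T:=5\kappa^3$ we have $|f_i(te_j)|\le6\kappa^4$. Since $\partial_if_i\ge1/\kappa$, the line $te_j+\mathbb Re_i$ contains a zero $\bar y^t$ of $f_i$ within $6\kappa^5$ of $te_j$. Scalar bisection finds a point $y^t$ within $1/\kappa$ of it in $O(\log\kappa)$ evaluations.

The difference $\bar y^t-\bar y^0$ is supported on $\{i,j\}$, and $f_i$ vanishes at both points. The modulus therefore gives

$$t\,(f_j(\bar y^t)-f_j(\bar y^0))\ge t^2/\kappa.$$

Choose $t=T\sigma_j(y^0)$ and $y=y^t$. Then $|f_i(y)|\le1$ and $|f_j(y)|\ge5\kappa^2-2$.

Let $z\in\{y,y+e_1,\dots,y+e_n\}$. Put $v=f_i(z)$ and $c=A_{ji}/f_j(z)$. We have $|v|\le2\kappa$ and $|f_j(z)|\ge4\kappa^2$, so $|c|\le1/(4\kappa)$ and $|cv|\le1/2$. For $s=-1,0,1$, the observable ratios satisfy

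$$\psi_s:=\frac{F_i(x+\rho(z+se_i))}{F_j(x+\rho(z+se_i))}=\alpha\Big(\frac{v+s}{1+cs}+O(\lambda)\Big),$$

where $\alpha=D_{ii}/(D_{jj}f_j(z))\ne0$. Form the cross ratio

$$\hat v=\frac{\psi_0(\psi_1-\psi_{-1})}{\psi_0(\psi_1+\psi_{-1})-2\psi_1\psi_{-1}}.$$

After division by $\alpha^2$, its numerator is $v\theta+O(\lambda)$ and its denominator is $\theta+O(\lambda)$, where

$$\theta=2(1-cv)/(1-c^2)\ge1.$$

Hence $\hat v=f_i(z)+O(\lambda)$.

Let $g_i$ be the affine interpolant of these $n+1$ estimates. Since $\|y\|=O(\kappa^5)$, Taylor's formula gives $g_i=f_i+O(\lambda)$ on $B(0,1)$. Do this for every $i\in I$, and then fix the remaining variables.

The reduced problem $\mathrm{VI}(Z,g)$ has a solution $\hat z$ because $Z$ is compact. By Proposition 1.2(a), $\|\hat z-\bar z\|=O(\lambda)$. In the original variables the error is $O(\lambda\rho)$, as claimed. $\square$

The restriction $n\ge2$ is necessary. For $n=1$, the factor $\phi$ can reduce $F$ to the sign of $G$, and the argument of Theorem 2.3(b) applies.

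## 3 Examples

The following examples illustrate the assumptions. No numerical experiments are reported.

**Example 3.1. Watson's Problem** (Refs. 4-5). Here $X=\mathbb R^5_+$ and

$$F(x)=2(x-a)\exp(|x-a|_2^2),\qquad a=(-1,0,1,2,3).$$

Neither $F$ nor $F'$ is globally Lipschitzian, and the solution is degenerate. Nevertheless, Assumption A holds with $G(x)=x-a$, $\kappa=2$ and $\Lambda=0$. Theorem 2.4 gives the exact solution in one iteration, from any starting point.

**Example 3.2. Dense Nonmonotone Problems.** Consider

$$Q=\begin{pmatrix}1&3&0\\0&1&3\\3&0&1\end{pmatrix}.$$

Its principal minors are $1$ and $28$. It is therefore a P-matrix, and has a modulus $\mu_0\in(0,1]$ (Ref. 14). Two of its eigenvalues have real part $-1/2$, so no positive diagonal scaling of its rows makes it monotone.

Let $\mathcal Q$ be a direct sum of $n/3$ copies of $Q$, with the indices permuted in an unknown way. Let $E$ be any $C^1$-function such that $\|E'\|\le\mu_0/2$ and $E'$ has Lipschitz constant $5\Lambda$. Then

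$$G(x)=(\mathcal Qx+E(x))/5$$

satisfies the bounds of Assumption A with $\kappa=10/\mu_0$, for every such $n$. Its Jacobian may have $n^2$ unknown, nonconstant entries. For fixed $\Lambda R$, $R/\varepsilon$ and $\delta$, Theorem 2.2 solves the NCP from $(\log n)^{O(1)}$ sign patterns.

**Example 3.3. Games with Ordinal Costs.** Let player $i$ choose $x_i$ in an interval and have cost $\theta_i(x)$. The first-order equilibrium conditions are (2), with $F_i=\partial\theta_i/\partial x_i$. Composing $\theta_i$ with a function having positive derivative leaves $\sigma$ unchanged.

An evaluation amounts to asking every player whether the marginal cost at a proposed profile is negative. Under Assumption A, and with the other parameters fixed, the number of such polls grows only polylogarithmically with the number of players.

## 4 Conclusions and Perspectives

Under Assumption A, a derivative-free method needs neither $n$ evaluations per Newton step, nor a smooth merit function, nor the magnitudes of $F$. The best asymptotic cost obtainable from signs is that of scalar bisection. For $n\ge2$, undistorted ratios between the components restore quadratic convergence.

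The method has clear limitations. It requires known bounds, exact signs and evaluations outside $X$. With the present exponents, (11) improves on the cost of finite differences only in extremely high dimension.

Two questions remain open. The first is whether the leading term of (12) can be kept while its dependence on $n$ is made polylogarithmic. The second is whether a bound polynomial in $\kappa$ and $\log n$ survives when $G$ is only Lipschitzian and semismooth.
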